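# A Cross-Ratio Condition for the Optimality of Secret Key Agreement via Omniscience

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users observing a finite memoryless source can attain the secrecy capacity by first making the whole source known to everyone. We ask when no scheme attains it with less public discussion, in the model without helpers, silent users or wiretapper's side information. We derive a single-letter lower bound on the discussion rate from cross ratios of the source distribution. It gives a sufficient condition for the optimality of omniscience that covers strictly more sources than the condition of Chan, Mukherjee, Kashyap and Zhou. The new condition is also necessary for every source with at most four users, and for several classes with more users. Whenever the parts of the optimal partitions are pairwise nested or disjoint, for instance when the optimal partition is unique, it holds exactly when every saving in discussion costs a proportional amount of key. Whether it is necessary for optimality for all sources remains open.

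## I. Introduction

We study secret key agreement in the source model of Csiszár and Narayan [1]. Several users observe correlated sequences, talk over a public channel, and compute a common key that is nearly independent of what was said. The largest key rate is the secrecy capacity $C_{\rm S}$. The least discussion rate that attains it is the communication complexity $R_{\rm S}$. It was shown in [1] that $R_{\rm S}$ is at most $R_{\rm CO}$, the rate needed for every user to learn the entire source.

Tyagi [2] gave a multi-letter formula for $R_{\rm S}$ with two users. A multi-letter lower bound for more users was used in [3] to decide when $R_{\rm S}=R_{\rm CO}$ for pairwise independent networks. The work closest to ours is that of Chan, Mukherjee, Kashyap and Zhou [4]. They obtained single-letter lower bounds and deduced that $R_{\rm S}=R_{\rm CO}$ if

$$H(Z_C\mid Z_{V\setminus C})=0\quad\text{for every part $C$ of the fundamental partition.}\tag{1.1}$$

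They proved that (1.1) is necessary for hypergraphical sources, and showed by a five-user example that it is not necessary in general. Further bounds, and exact results for hypergraphical models or linear discussion, appear in [5]–[9]. We know of no necessary and sufficient condition for arbitrary four-user sources.

Once the fundamental partition is fixed, (1.1) depends only on the support of the source. We show that the answer depends on the probabilities as well. All our results concern finite sources with every user active and vocal, and allow interaction and private randomization. The contributions are:

1. A single-letter lower bound on the discussion rate, and a resulting *cross-ratio condition* that implies $R_{\rm S}=R_{\rm CO}$ for every source (Theorem 4.1).
2. A proof that, if the parts of the optimal partitions are pairwise nested or disjoint, the condition holds if and only if discussing below $R_{\rm CO}$ causes a proportional loss of key rate (Theorem 4.2).
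3. A proof that the condition is equivalent to $R_{\rm S}=R_{\rm CO}$ for all sources with at most four users, and for several classes with any number of users (Theorem 4.3).

Several ingredients are borrowed. Cross ratios and the swapping of two words were used by Gohari, Günlü and Kramer [10] to obtain positive key rates for two users facing a wiretapper, building on Maurer's advantage distillation [11]. Combining a conditionally independent copy with Gibbs' inequality is a method from conditional information inequalities [12], [13]. Leaving randomness inside a part unused is the idea of decremental secret key agreement [14]. The first step of our converse is a quantitative form of an argument in [4].

Section II gives a motivating example and Section III formulates the problem. Section IV states the main results, and Section V the upper bounds behind their necessity parts. Section VI describes what remains open. Proofs are in the appendices.

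## II. Motivation

**Example 2.1.** Let $Y_1,Y_2,Y_3$ be independent uniform two-bit strings. Independently of them, let $(U_1,U_2)$ be a pair of bits with probabilities $q_{uv}>0$, and let $\Sigma=U_1+U_2\in\{0,1,2\}$. Four users observe

$$Z_1=(Y_1,Y_2,U_1),\quad Z_2=(Y_1,Y_2,U_2),\quad Z_3=(Y_1,Y_3,\Sigma),\quad Z_4=(Y_2,Y_3).$$

For every $q$, the fundamental partition is $\{\{1,2\},\{3\},\{4\}\}$. Condition (1.1) always fails, because users 3 and 4 cannot tell $(U_1,U_2)=(0,1)$ from $(1,0)$.

Discussion is saved if users 1 and 2 can do their share of the work while preserving some of this ambiguity. Our results show that they can precisely when their bits are negatively correlated:

$$R_{\rm S}=R_{\rm CO}\iff q_{00}\,q_{11}\ge q_{01}\,q_{10}.\tag{2.1}$$

This is verified in Example 4.1.

## III. Problem Formulation

### A. Communication complexity

Let $V$ be a finite set of at least two users. The source $Z_V=(Z_i: i\in V)$ has a finite alphabet and distribution $p$. We write $p_B(z)=\Pr(Z_B=z_B)$, $r(B)=\sum_{i\in B}r_i$, and $I(\cdot\wedge\cdot)$ for mutual information. Logarithms are to base 2.

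User $i$ observes $n$ i.i.d. samples $Z_i^n$ and has independent private randomness. Messages $F=(F_1,F_2,\dots)$ are broadcast in a fixed finite order. The message $F_t$ is computed by its sender $i_t$ from its own observations and the earlier messages $F^{t-1}$. Each user then computes an estimate $K_i$ of a key $K\in\mathcal K$, subject to

$$\Pr(K_i\ne K)\to0,\qquad \log|\mathcal K|-H(K\mid F)=o(n).$$

A pair $(R,R_{\rm K})$ is *achievable* if this can be done with $\limsup\frac1n\log|\mathcal F|\le R$ and $\liminf\frac1n\log|\mathcal K|\ge R_{\rm K}$, where $\mathcal F$ is the alphabet of $F$. The achievable pairs form a closed convex set. Let $C_{\rm S}(R)$ be the largest key rate achievable with discussion rate $R$. Then $C_{\rm S}=\sup_R C_{\rm S}(R)$, and $R_{\rm S}$ is the least $R$ with $C_{\rm S}(R)=C_{\rm S}$.

### B. Optimality of omniscience

The omniscience rate is

$$R_{\rm CO}=\min\{r(V): r(B)\ge H(Z_B\mid Z_{V\setminus B})\ \ \forall B\subsetneq V\}.\tag{3.1}$$

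For a partition $\mathcal P$ of $V$ into at least two parts, put

$$I_{\mathcal P}(Z_V)=\frac{\sum_{D\in\mathcal P}H(Z_D)-H(Z_V)}{|\mathcal P|-1},\qquad I(Z_V)=\min_{\mathcal P}I_{\mathcal P}(Z_V).$$

Conditional versions are obtained by conditioning every entropy. By [1] and [15],

$$C_{\rm S}=H(Z_V)-R_{\rm CO}=I(Z_V),\qquad R_{\rm S}\le R_{\rm CO}.\tag{3.2}$$

**Definition 3.1.** Omniscience is *optimal* if $R_{\rm S}=R_{\rm CO}$. It is *sharply optimal* if there is a finite $\kappa\ge 0$ such that every achievable pair satisfies

$$R_{\rm CO}-R\le\kappa\,(C_{\rm S}-R_{\rm K}).\tag{3.3}$$

Sharp optimality implies optimality. When $R_{\rm CO}>0$, it says that the concave function $C_{\rm S}(R)$ has a positive left derivative at $R_{\rm CO}$.

## IV. The Cross-Ratio Condition

### A. Preliminaries on tight sets and cross ratios

A partition attaining $I(Z_V)$ is *optimal*. One optimal partition refines all the others [16]. It is the *fundamental partition* $\mathcal P^*$, and "part" without qualification means one of its parts.

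Call a set *tight* if it is $V$ or belongs to some optimal partition. Every tight set is a union of parts. The next lemma puts the structure studied in [16] in the form we need.

**Lemma 4.1.**

(a) *There is a solution $r$ of (3.1) for which $f(B):=H(Z_B)-C_{\rm S}-r(B)$ is zero on tight sets and positive on all other nonempty sets.*

(b) *If two tight sets $D,D'$ intersect, then $D\cap D'$ and $D\cup D'$ are tight, and $Z_D-Z_{D\cap D'}-Z_{D'}$ is a Markov chain.*

*Proof.* See Appendix A. ∎

In particular, every nonempty set $B$ lies in a smallest tight set, which we denote by $[B]$.

**Definition 4.1.** Let $T$ be a nonempty subset of a part. Let $z,z'$ be points in the support of $p$ that agree outside $T$. If they are distinct, we call $(z,z')$ a *$T$-pair*. For $B\subseteq T$, let $z^B$ agree with $z'$ on $B$ and with $z$ elsewhere. For $D\supseteq T$, the *cross ratio* is

$$\chi_{B,D}(z,z')=\frac{p_D(z^B)\,p_D(z^{T\setminus B})}{p_D(z)\,p_D(z')}.$$

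A *test* for $T$ is a pair $(B,D)$ with $\emptyset\ne B\subsetneq T\subseteq D$ and $D$ tight.

Given a finite nonempty list of $T$-pairs, with repetitions allowed, let $\Lambda_{B,D}$ be the product of $\chi_{B,D}$ over the list. The list is a *witness* for $T$ if $\Lambda_{B,D}<1$ for every test.

The source satisfies the **cross-ratio condition** if no nonempty subset of a part has a witness.

A singleton $\{i\}$ has no tests, so it has a witness exactly when $H(Z_i\mid Z_{V\setminus\{i\}})>0$. In general the condition amounts to one linear feasibility problem for each $T$.

**Lemma 4.2.** *Suppose that $T$-pairs exist. Then $T$ has no witness if and only if some probability distribution $\nu$ on its tests satisfies*

$$\sum_{(B,D)\in\operatorname{supp}\nu}\nu(B,D)\log\chi_{B,D}(z,z')\ge0\quad\text{for every $T$-pair }(z,z').\tag{4.1}$$

*Proof.* See Appendix A. ∎

### B. Main results

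For a distribution $\nu$ on the tests for $T$, define

$$e(\nu)=\frac12\sum_{z:\,p(z)>0}p(z)\max_{z'}\sum_{(B,D)\in\operatorname{supp}\nu}\nu(B,D)\log\frac1{\chi_{B,D}(z,z')}.$$

Here $z'$ ranges over the support points that agree with $z$ outside $T$, including $z$ itself, so $e(\nu)\in[0,\infty]$. Define recursively

$$g(T)=\min\Big\{H(Z_T\mid Z_{V\setminus T}),\ \inf_\nu\Big[e(\nu)+\sum_{(B,D)}\nu(B,D)\big(g(B)+g(T\setminus B)\big)\Big]\Big\},$$

where the infimum is $+\infty$ for a singleton. Put $\kappa^*=(|V|-1)(|\mathcal P^*|-1)-1$.

**Theorem 4.1.** *For every finite source, every achievable pair satisfies*

$$R\ \ge\ R_{\rm CO}-\sum_{C\in\mathcal P^*}g(C)-\kappa^*(C_{\rm S}-R_{\rm K}).\tag{4.2}$$

*Under the cross-ratio condition every $g(C)$ is zero. Omniscience is then sharply optimal with $\kappa=\kappa^*$, and $R_{\rm S}=R_{\rm CO}$.*

*Proof.* See Appendix B. ∎

Replacing $g(C)$ by the larger quantity $H(Z_C\mid Z_{V\setminus C})$ and setting $R_{\rm K}=C_{\rm S}$ gives the dual total correlation bound of [4, Theorem 4.1].

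The other bound in that theorem is $\min I(W\wedge Z_V)-C_{\rm S}$, minimized over all $W$ that make the parts conditionally independent. It reaches $R_{\rm CO}$ only under (1.1). Indeed, if a $C$-pair exists, one may take $W$ to be $Z_V$ with these two points merged.

The constant $\kappa^*$ is attained. For $k$ bits that are uniform subject to even parity, $C_{\rm S}=1/(k-1)$ and $R_{\rm CO}=\kappa^*C_{\rm S}$, so the pair $(0,0)$ gives equality in (4.2).

**Theorem 4.2.** *Suppose that any two tight sets are nested or disjoint, as is the case when the optimal partition is unique. Then the following are equivalent:*

1. *The cross-ratio condition holds.*
2. *Omniscience is sharply optimal with $\kappa=\kappa^*$.*
3. *Omniscience is sharply optimal.*

*Proof.* Theorem 4.1 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. Proposition 5.2 below gives $3\Rightarrow1$. ∎

For such sources with $|V|\ge3$ and $R_{\rm CO}>0$, the left derivative of $C_{\rm S}(R)$ at $R_{\rm CO}$ is therefore either zero or at least $1/(|V|(|V|-2))$.

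**Theorem 4.3.** *For every finite source with $|V|\le4$,*

$$R_{\rm S}=R_{\rm CO}\iff\text{the cross-ratio condition holds.}$$

*The same equivalence holds for any number of users if each part $C$ satisfies at least one of the following:*

- (a) $|C|=1$.
- (b) *$Z_C$ is uniform on its support.*
- (c) $H(Z_V\mid Z_C)=0$.
- (d) *$|C|\le3$, and no tight set lies strictly between $C$ and $V$.*
- (e) *$|C|=2$ and $|\mathcal P^*|=3$.*
- (f) $|\mathcal P^*|=2$.

*Proof.* See Appendix E. ∎

Cases (d) and (f) together cover every five-user source with a unique optimal partition.

**Example 4.1.** In Example 2.1, the partition $\{\{1,2\},\{3\},\{4\}\}$ has $I_{\mathcal P}=3+H(\Sigma)/2$. The partition into singletons has $I_{\mathcal P}\ge(10+H(\Sigma))/3$. For every other partition, $Y_1,Y_2,Y_3$ alone contribute at least 4. Since $H(\Sigma)<2$, the first partition is the unique optimal one.

Each $Z_i$ is determined by the other three observations. The $\{1,2\}$-pairs exchange $(0,1)$ with $(1,0)$. Their cross ratios are $0$ for $D=V$ and $q_{00}q_{11}/(q_{01}q_{10})$ for $D=\{1,2\}$. Theorem 4.3 now gives (2.1).

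**Example 4.2.** The source in [4, Example 7.1] is built from independent uniform bits $U_1,\dots,U_4$:

$$Z_i=U_i\ \ (i\le3),\qquad Z_4=(U_1,U_2,U_3\oplus U_4),\qquad Z_5=(U_1,U_2,U_4).$$

Its only non-singleton part is $\{4,5\}$, and each $Z_i$ is determined by the others. Every $\{4,5\}$-pair flips $U_4$ and has $\chi_{\{4\},\{4,5\}}=1$. Theorem 4.1 therefore gives $R_{\rm S}=R_{\rm CO}$, which required a separate argument in [4].

## V. Upper Bounds and Necessary Conditions

### A. Addressed messages

Our schemes are easiest to describe with messages that reach only some of the users. For $i\ne j$, let $\mathcal N(i,j)$ be the union of the tight sets that contain $j$ but not $i$. It is empty if $i$ and $j$ lie in the same part, and tight otherwise.

**Definition 5.1.** An *addressed protocol* on $Z_V^n$ is a finite sequence $M$ of binary messages of fixed lengths $O(n)$. Each message has a sender $i$ and an addressee $j\ne i$, and the sequence of senders and addressees does not depend on $n$. A message is a function of its sender's samples and of the messages the sender has received. It is received by $j$ and by every user in $\mathcal N(i,j)$.

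A tight set $D$ *hears* the message if $D\subseteq\mathcal N(i,j)$, or equivalently if $i\notin[D\cup\{j\}]$. Let $M_D$ denote the messages heard by $D$, and $|M_D|$ their total length. The *waste* at $D$ is $|M_D|-H(M_D\mid Z_D^n)$.

Messages within a part are heard by no tight set. The next lemma turns an addressed protocol into a public one, using one-time pads drawn from other samples.

**Lemma 5.1.** *Let $T$ be a subset of a part, $c\in T$, and $\lambda\ge 0$. Suppose that a sequence of addressed protocols, with $n\to\infty$, satisfies:*

1. *User $c$ recovers $Z_T^n$ with probability tending to one.*
2. *The waste at every tight set is at most $n\lambda+o(n)$.*
3. $H(Z_T^n\mid Z_{V\setminus T}^n,M)\ge n\sigma-o(n)$.

*Then $\big(R_{\rm CO}-\alpha(\sigma-2\lambda),\ C_{\rm S}-2\alpha\lambda\big)$ is achievable for some $\alpha>0$.*

*Proof.* See Appendix C. ∎

### B. Exploiting a witness

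Fix a witness for a subset $T$ of a part $C$. Repeating it gives two long words that look the same to everyone outside $T$. When each user in $T$ sees one of the two words, they nearly always see the same one, so they can reconcile their observations while revealing little about which word occurred.

The difficulty is that the other users' observations may leave the word ambiguous only rarely. Those users must point out the useful occasions without creating waste. We assign this task to leaders along a chain of tight sets.

An *admissible chain* consists of tight sets $C=D_0\subsetneq\dots\subsetneq D_l$, with $l\ge0$, and *leaders* $u_j\in D_j\setminus D_{j-1}$, such that:

- no tight set lies strictly between $D_{j-1}$ and $D_j$;
- no tight set disjoint from $C$ contains two leaders.

Put $A_j=[C\cup\{u_j\}]$ and $A_j'=A_j\cap D_{j-1}$, and define

$$\rho_j=\max_{B\subseteq T:\ \Lambda_{B,A_j'}>0}\frac{\Lambda_{B,A_j}}{\Lambda_{B,A_j'}},\qquad \beta=\prod_{(z,z')}\sum_y\min\{p(y\mid z_{D_l}),\,p(y\mid z'_{D_l})\}.$$

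The product runs over the witness, and $y$ runs over the values of $Z_{V\setminus D_l}$. Taking $B=\emptyset$ shows that $\rho_j\ge1$. Also $0<\beta\le1$, with $\beta=1$ if $D_l=V$.

**Proposition 5.1.** *If some witness and admissible chain satisfy*

$$\rho_1\cdots\rho_l\max_{\emptyset\ne B\subsetneq T}\Lambda_{B,C}<\beta^2,\tag{5.1}$$

*where an empty maximum is zero, then $R_{\rm S}<R_{\rm CO}$.*

**Proposition 5.2.** *If any two tight sets are nested or disjoint and a witness exists, then omniscience is not sharply optimal.*

*Proof of both propositions.* See Appendix D. ∎

## VI. Challenges

We have not shown that the cross-ratio condition is necessary for $R_{\rm S}=R_{\rm CO}$ for every source. The smallest cases left open are certain five-user sources with several optimal partitions and certain six-user sources with a unique one. In the latter case a witness forces $C_{\rm S}(R)$ to have zero slope at $R_{\rm CO}$, but we do not know whether the function is constant near $R_{\rm CO}$. We also do not know whether Theorem 4.2 holds without its assumption on tight sets.

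The results identify when a saving is possible, not its size. In particular, when the cross-ratio condition fails, we do not claim that (4.2) dominates the Wyner common information bound of [4]. Helpers and silent users are not treated here.

## Appendix A: Proofs for Section IV-A

### 1. Proof of Lemma 4.1

By (3.2), a vector $r$ solves (3.1) exactly when $f(V)=0$ and $f(B)\ge0$ for all nonempty $B$. Averaging finitely many solutions, choose $r$ so that $f(B)=0$ for $r$ only if $f(B)=0$ for every solution. Call such a nonempty set $B$ a *zero set*.

For intersecting sets $B$ and $B'$,

$$f(B)+f(B')=f(B\cup B')+f(B\cap B')+I(Z_B\wedge Z_{B'}\mid Z_{B\cap B'}).$$

Thus (b) holds for zero sets, and it remains to identify the zero sets with the tight sets. Since

$$\sum_{D\in\mathcal P}f(D)=(|\mathcal P|-1)\big(I_{\mathcal P}(Z_V)-C_{\rm S}\big),$$

a partition is optimal exactly when all its members are zero sets. Hence every tight set is a zero set.

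Let $C_i$ be the smallest zero set containing $i$, and let $j\in C_i$. Moving a small amount of rate from $j$ to $i$ gives another solution, because $f$ decreases only on sets that contain $i$ but not $j$. This move would make $f$ positive on any zero set containing $j$ but not $i$. By the choice of $r$ there is no such set, so $C_j=C_i$.

The sets $C_i$ therefore partition $V$, and every zero set is a union of them. A zero set $D\ne V$, together with the sets $C_i$ outside it, forms an optimal partition. ∎

### 2. Proof of Lemma 4.2

Summing (4.1) over a list shows that the list is not a witness.

Conversely, call a test *regular* if its cross ratio is positive on every $T$-pair. If no test is regular, the list of all $T$-pairs is a witness. Otherwise, apply the minimax theorem to the finite matrix $\log\chi$ indexed by regular tests and $T$-pairs. Either some $\nu$ satisfies (4.1), or some distribution on $T$-pairs gives $\log\chi$ a negative mean for every regular test.

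In the second case, perturb that distribution to a rational one of full support and clear denominators. The resulting list has product less than one for every regular test and product zero for every other test, so it is a witness. ∎

## Appendix B: Proof of Theorem 4.1

Consider a scheme achieving $(R,R_{\rm K})$. Write $X_i=Z_i^n$, $W=(F,K)$ and $\delta=nC_{\rm S}-H(K\mid F)$.

### 1. Consequences of a large key

We use the standard rectangle property of protocols. Given $X_V$ and any initial segment of $F$, the users' private random variables are independent, and the law of user $i$'s variable depends on $X_V$ only through $X_i$. Hence $F_t-(X_{i_t},F^{t-1})-X_V$ is a Markov chain, and for $j\ne i$,

$$H(K_i\mid X_i,F)=H(K_i\mid K_j,X_V,F)\le H(K_i\mid K_j).$$

By Fano's inequality, $\epsilon:=\max_iH(K\mid X_i,F)\le2+o(1)\log|\mathcal K|$.

For a tight set $D$, let

$$\Delta_D=\sum_{t:\,i_t\notin D}I(F_t\wedge X_D\mid F^{t-1}).$$

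Let $\mathcal P$ be an optimal partition with $k$ members. The Markov chains above give

$$(k-1)\big[nC_{\rm S}-I_{\mathcal P}(X_V\mid F)\big]=\sum_{D\in\mathcal P}I(F\wedge X_D)-I(F\wedge X_V)=\sum_{D\in\mathcal P}\Delta_D .$$

Also,

$$\begin{aligned}(k-1)\big[I_{\mathcal P}(X_V\mid F)-I_{\mathcal P}(X_V\mid W)\big]&=\sum_{D\in\mathcal P}I(K\wedge X_D\mid F)-I(K\wedge X_V\mid F)\\&\ge(k-1)H(K\mid F)-k\epsilon .\end{aligned}$$

Adding these,

$$\sum_{D\in\mathcal P}\Delta_D+(k-1)I_{\mathcal P}(X_V\mid W)\le(k-1)\delta+k\epsilon .$$

The left side is nonnegative. Together with the secrecy constraint, this forces $\log|\mathcal K|=O(n)$, so $\epsilon=o(n)$ and $\delta\ge-o(n)$.

For $D\in\mathcal P$ we have $I(X_D\wedge X_{V\setminus D}\mid W)\le(k-1)I_{\mathcal P}(X_V\mid W)$. Since $k\le|\mathcal P^*|$, there is a number $\Delta=(|\mathcal P^*|-1)\delta+o(n)$ such that

$$\Delta_D+\epsilon+I(X_D\wedge X_{V\setminus D}\mid W)\le\Delta\quad\text{for every tight }D.\tag{B.1}$$

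### 2. A distribution with the cross ratios of the source

Fix a tight set $D$ and a user $j\in D$. Define a probability distribution on the values of $(X_D,W)$ by

$$Q=P_{X_D}\;P_{K\mid X_j,F}\prod_{t:\,i_t\in D}P_{F_t\mid X_{i_t},F^{t-1}}\prod_{t:\,i_t\notin D}P_{F_t\mid F^{t-1}},$$

with conditional laws on null events chosen arbitrarily. By the chain rule, the divergence of $P_{X_DW}$ from $Q$ is $\Delta_D+I(K\wedge X_D\mid X_j,F)$. Therefore

$$-\mathbb E\log Q(X_D,W)\le H(X_D,W)+\Delta_D+\epsilon .\tag{B.2}$$

For fixed $w$, every factor of $Q$ except the first depends on at most one user's sequence. Let $B\subseteq T\subseteq D$, and let $x,x'$ be sequences of support points that agree outside $T$. Exchanging the components in $B$ leaves the product of those factors over $x$ and $x'$ unchanged. Writing $x(s)$ for the $s$-th sample, we get

$$Q(x_D^B,w)\,Q(x_D^{T\setminus B},w)=Q(x_D,w)\,Q(x'_D,w)\prod_{s=1}^n\chi_{B,D}\big(x(s),x'(s)\big).\tag{B.3}$$

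### 3. The entropy left inside a part

Put $h(T)=H(X_T\mid X_{V\setminus T},W)$. Fix a nonempty subset $T$ of a part. Let $X_V'$ be a conditionally independent copy of $X_V$ given $(X_{V\setminus T},W)$, and let $(B,D)$ be a test for $T$. Gibbs' inequality gives

$$\begin{aligned}-\mathbb E\log Q(X_D^B,W)&\ge H(X_D^B,W)\\&\ge H(X_{D\setminus B},W)+H(X_B'\mid X_V,W)\\&=H(X_{D\setminus B},W)+h(T)-h(T\setminus B).\end{aligned}$$

The last step uses $H(X'_B\mid X_V,W)=H(X_B\mid X_{V\setminus T},W)$. On the other hand,

$$H(X_D,W)\le H(X_{D\setminus B},W)+h(B)+I(X_D\wedge X_{V\setminus D}\mid W).$$

Combining these with (B.1) and (B.2),

$$\mathbb E\log\frac{Q(X_D,W)}{Q(X_D^B,W)}\ge h(T)-h(B)-h(T\setminus B)-\Delta .$$

Add the same inequality with $T\setminus B$ in place of $B$. Since $(X_V',W)$ has the law of $(X_V,W)$, (B.3) yields

$$h(T)\le h(B)+h(T\setminus B)+\Delta+\frac12\sum_{s=1}^n\mathbb E\log\frac1{\chi_{B,D}(X(s),X'(s))}.$$

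The copy $X'_V$ does not depend on the test. Averaging over tests with any $\nu$ for which $e(\nu)$ is finite,

$$h(T)\le n\,e(\nu)+\Delta+\sum_{(B,D)}\nu(B,D)\big(h(B)+h(T\setminus B)\big).$$

Also $h(T)\le nH(Z_T\mid Z_{V\setminus T})$. Induction on $|T|$ now gives

$$h(T)\le n\,g(T)+(|T|-1)\Delta .\tag{B.4}$$

### 4. The discussion rate

Expand $H(X_V\mid W)$ by the chain rule over the parts. The term for the last part $C$ equals $h(C)$. By (B.1), the term for any other part $C$ is at most $h(C)+\Delta$. With (B.4), this gives

$$H(X_V\mid W)\le n\sum_{C\in\mathcal P^*}g(C)+(|V|-1)\Delta .$$

Since $H(F)+H(K\mid F)\ge nH(Z_V)-H(X_V\mid W)$, we obtain

$$H(F)\ge nR_{\rm CO}-n\sum_{C\in\mathcal P^*}g(C)-\kappa^*\delta-o(n).$$

As $\limsup\delta/n\le C_{\rm S}-R_{\rm K}$ and $\kappa^*\ge 0$, this proves (4.2).

Finally, assume the cross-ratio condition. If $T$ has no pairs, then $H(Z_T\mid Z_{V\setminus T})=0$. Otherwise Lemma 4.2 gives a distribution $\nu$ with $e(\nu)=0$. By induction, $g(T)=0$ for every $T$. ∎

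## Appendix C: Proof of Lemma 5.1

### 1. Coding facts

Let $(Y_0,Y_1,\dots,Y_k)$ be a finite memoryless source. A *bin index of rate $s_i$* is the value of an independent, uniformly random function of $Y_i^n$ with $n(s_i+o(1))$ output bits. The $o(1)$ term is positive and vanishes sufficiently slowly. Below, $B$ ranges over subsets of $\{1,\dots,k\}$.

- **(F1) Slepian–Wolf coding** [17, Lemma 1]. If $s(B)\ge H(Y_B\mid Y_{\{1,\dots,k\}\setminus B},Y_0)$ for all $B$, then the indices and $Y_0^n$ determine all the sequences with probability tending to one.
- **(F2) Uniformity of bin indices** [17, Theorem 1]. If $s(B)\le H(Y_B\mid Y_0)$ for all $B$, then the entropy of the indices given $Y_0^n$ is their total length less $o(n)$.
- **(F3) Privacy amplification** [1, Lemma B.3]. If a wiretapper sees $Y_0^n$ and a function of $Y_1^n$ of rate $s$, then a secret key of any rate below $H(Y_1\mid Y_0)-s$ can be extracted from $Y_1^n$.
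- **(F4) Distributed quantization**, by covering and the generalized Markov lemma [18]. Let each $Y_j$ be a function of $Y_0$. Let finite variables $S_1,\dots,S_k$ be generated independently from $Y_1,\dots,Y_k$, respectively. Then there are maps $Y_j^n\mapsto S_j^n$, with ranges of size $2^{nI(S_j\wedge Y_j)+o(n)}$, such that the joint type of $(Y_0^n,S_1^n,\dots,S_k^n)$ converges in probability to the law of $(Y_0,S_1,\dots,S_k)$.

The cited forms of (F1) and (F2) have strict inequalities. The extra $o(n)$ bits cover equality in (F1). For (F2), discard the indices of rate zero and shorten the others by an arbitrarily small fraction. Both facts hold on average over the random functions, so finitely many instances hold simultaneously for some fixed functions.

Changing a variable with $2^{O(n)}$ values on an event of vanishing probability changes entropies by $o(n)$. We may therefore compute entropies as if every decoding were correct.

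### 2. Completing a discussion

**Lemma C.1.** *Let $F$ be a deterministic public discussion on $Z_V^N$, let $L_i$ be a function of $(Z_i^N,F)$ for each $i$, and let $c\in V$. Then the following pair is achievable:*

$$\frac1N\Big(H(F,L_{V\setminus\{c\}})-I(L_V\mid F),\ \ I(L_V\mid F)\Big).$$

*Proof.* Run the discussion on many independent blocks in parallel, compressing each message given the earlier ones. This costs $H(F)$ bits per block.

Applying (3.1) and (3.2) to the source $(L_i,F)_{i\in V}$ gives rates $s_i$ with

$$s(B)\ge H(L_B\mid L_{V\setminus B},F)\quad(B\subsetneq V),\qquad s(V)=H(L_V\mid F)-I(L_V\mid F).$$

Each user $i\ne c$ broadcasts a bin index of its $L_i$-sequence at rate $s_i$. By (F1), user $c$ decodes the sequence of $L:=L_{V\setminus\{c\}}$. It then broadcasts a bin index of that sequence at rate $s_c-d$, where $d=H(L_c\mid L,F)\le s_c$.

Every user $k\ne c$ can now decode the $L$-sequence. The constraints in (F1) with $c\notin B$ have right side zero. For $c\in B\subseteq V\setminus\{k\}$,

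$$s(B)-d\ge H(L_V\mid L_{V\setminus B},F)-d=H(L\mid L_{V\setminus B},F).$$

The indices have total rate $s(V)-d=H(L\mid F)-I(L_V\mid F)$, and (F3) gives the key. ∎

### 3. Simulating the addressed protocol

Take $r$ and $f$ from Lemma 4.1. Let $\phi>0$ be a lower bound on $f$ over the nonempty sets that are not tight. Call the $n$ samples used by the addressed protocol *special*.

**The pads.** To each message, say from $i$ to $j$, assign a fresh block of $bn$ samples. Here $b$ is a fixed integer such that $bn\phi$ exceeds every message length. On this block, every user $k\ne i$ broadcasts a bin index $\Phi_k$ of rate $r_k$. Let $\Psi$ be a further bin index of user $j$'s samples, of rate $\phi$, which is not broadcast.

For any tight set $D$ and any $B\subsetneq D$,

$$r(B)-H(Z_B\mid Z_{D\setminus B})=f(D\setminus B)\ge0 .$$

Apply (F1) with $D=V$ and, if it is nonempty, with $D=\mathcal N(i,j)$. It follows that user $i$ and all users in $\mathcal N(i,j)$ learn user $j$'s samples, and hence $\Psi$. User $i$ broadcasts the bitwise sum of its message and a prefix of $\Psi$. Every user who should receive the message then does so.

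Add further untouched samples, bringing the total to $N=n/\alpha$. Choose the integer $1/\alpha$ so large that the number $N_0$ of untouched samples satisfies

$$N_0\,I_{\mathcal P}(Z_V)\ge NC_{\rm S}\quad\text{for every non-optimal }\mathcal P.\tag{C.1}$$

Let $F$ be the whole public discussion and $\ell_i$ the number of bits sent by user $i$.

**The discussion seen from a tight set.** Fix a tight set $D$. For $B\subseteq V\setminus D$,

$$H(Z_B\mid Z_D)-r(B)=f(B\cup D)\ge0 .$$

By (F2), in each block the indices $\Phi_k$ with $k\notin D$ are uniform given the samples of $D$, up to $o(n)$ bits.

Suppose that $i\notin D$ and that $D$ does not hear the message from $i$ to $j$. Then $j\notin D$, and $B\cup D$ is not tight whenever $j\in B$ and $i\notin B$. For such $B$ we have $f(B\cup D)\ge\phi$. Thus the uniformity holds with $\Psi$ included.

Now expand $H(F\mid Z_D^N)$ in the following order. Each contribution is stated up to $o(n)$.

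1. The indices $\Phi_k$ with $k\notin D$ contribute their total length.
2. The encrypted messages heard by $D$ contribute at least $H(M_D\mid Z_D^n)$. To see this, condition on all non-special samples.
3. The other encrypted messages from senders outside $D$ contribute their total length. To see this, condition on all special samples and on the blocks of the heard messages. The remaining pads are still uniform.

Consequently,

$$H(F\mid Z_D^N)\ge\ell(V\setminus D)-n\lambda-o(n).$$

For an optimal partition $\mathcal P$ with $k$ members, $F$ being a function of $Z_V^N$ gives

$$(k-1)I_{\mathcal P}(Z_V^N\mid F)=(k-1)NC_{\rm S}+\sum_{D\in\mathcal P}H(F\mid Z_D^N)-(k-1)H(F).$$

We have $H(F)\le\ell(V)$, $\sum_{D}\ell(V\setminus D)=(k-1)\ell(V)$ and $k/(k-1)\le2$. Therefore

$$I_{\mathcal P}(Z_V^N\mid F)\ge NC_{\rm S}-2n\lambda-o(n).\tag{C.2}$$

**Completion.** Let $L_i$ contain all non-special samples of user $i$. For $i\notin T$, let it also contain that user's special samples. Let $L_c$ also contain user $c$'s estimate of $Z_T^n$. The other users in $T$ discard their special samples.

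No optimal partition splits $T$, so (C.2) holds with $L_V$ in place of $Z_V^N$. The other partitions are covered by (C.1), because $I_{\mathcal P}$ is nonnegative and additive over independent sources. Thus

$$I(L_V\mid F)\ge NC_{\rm S}-2n\lambda-o(n).$$

Finally, $(F,L_{V\setminus\{c\}})$ is determined by the non-special samples, $M$ and $Z^n_{V\setminus T}$. Its entropy is therefore at most $NH(Z_V)-n\sigma+o(n)$. Apply Lemma C.1 and let $n\to\infty$. ∎

## Appendix D: Proofs for Section V-B

### 1. The common construction

Fix a witness for $T\subseteq C$, an admissible chain, and a user $c\in T$.

Form a word by listing the first points of the pairs in the witness and then the second points. Let $a$ be this word repeated $m$ times. Obtain $\bar a$ in the same way with first and second points exchanged. For $B\subseteq T$, let $a^B$ agree with $\bar a$ on $B$ and with $a$ elsewhere.

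In this appendix, $X_V$ denotes a run of source samples of the same length as $a$. We treat it as one letter and work with $n$ i.i.d. letters $X_V^n$. This rescales $\sigma$ and $\lambda$ in Lemma 5.1 by a common factor, which is absorbed in $\alpha$. We let $n\to\infty$ with $m$ fixed and large.

By construction, for $D\supseteq T$,

$$\Pr(X_D=a_D^B)=\Lambda_{B,D}^m\Pr(X_D=a_D),\qquad\Lambda_{\emptyset,D}=\Lambda_{T,D}=1.\tag{D.1}$$

Moreover, $a_i\ne\bar a_i$ for every $i\in T$. For $|T|=1$ this holds because the points of a pair are distinct. For $|T|>1$, equality would give $\Lambda_{\{i\},V}=1$.

Say that user $i$ *matches* if $X_i\in\{a_i,\bar a_i\}$. For $i\in T$, let $\hat X_i$ be the indicator of a match. For $i\notin T$, let $\hat X_i=X_i$. Both schemes have three phases.

**Collection.** Each user $i\in C\setminus\{c\}$ sends $\hat X_i^n$ to $c$.

For each leader $u_j$, choose tight sets $G_0\subsetneq\dots\subsetneq G_s=A_j$, where $G_0$ is the part containing $u_j$ and no tight set can be inserted. Order the users of $A_j$ compatibly with this chain, with $u_j$ first. Each later user $i$ sends $u_j$ a bin index of $\hat X_i^n$ at rate $H(\hat X_i\mid\hat X_{<i})$, where $<i$ denotes the predecessors of $i$. By (F1), $u_j$ learns $\hat X^n_{A_j}$.

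**Selection.** The leaders send messages addressed to $c$. User $c$ then declares some positions *kept*, all of them positions at which every user in $C$ matches. The two schemes differ only in this phase. In both, all messages so far and the kept set are functions of $\hat X_V^n$.

**Reconciliation.** User $c$ tells the other users in $T$ which positions are kept. Each of them replies with its letters at all other positions. It also forms the binary vector that marks the kept positions where $X_i=\bar a_i$, and sends its syndrome under a linear code correcting $\eta n$ errors. Here $\eta<1/4$ is specified below. By the Gilbert–Varshamov bound, $nh_2(2\eta)+O(1)$ bits suffice, where $h_2$ is the binary entropy function.

**Lemma D.1.** *The waste at any tight set $D$ is at most the waste at $[C\cup D]$ plus $o(n)$. A tight set containing $C$ hears only selection messages.*

*Proof.* For $i\in A_j$, a tight set that contains $u_j$ but not $i$ cannot contain $C$, by the minimality of $A_j$. Hence $\mathcal N(i,u_j)$ is disjoint from $C$. This proves the second statement.

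Now let $D$ be disjoint from $C$. It hears the same selection messages as $[C\cup D]$. Let $M'$ denote the collection messages that $D$ hears, and $M''$ the selection messages. We will show that $M'$ is a function of $X^n_{[C\cup D]}$ and that $H(M'\mid X_D^n)\ge|M'|-o(n)$. The lemma then follows from

$$H(M',M''\mid X_D^n)\ge H(M'\mid X_D^n)+H(M''\mid X^n_{[C\cup D]}).$$

Assume that $M'$ is nonempty. All its messages are addressed to one leader $u_j$. Otherwise, two sets $\mathcal N(i,u_j)$ and $\mathcal N(i',u_k)$ would both contain $D$, and their union would be a tight set disjoint from $C$ containing two leaders.

Put $D^+=[D\cup\{u_j\}]$. The senders of $M'$ are exactly the users in $A_j\setminus D^+$. The tight set $D^+\cup[C\cup D]$ contains $C$ and $u_j$, so it contains $A_j$. The senders therefore lie in $[C\cup D]$, which proves the first claim.

Consider such a sender $i\in G_k\setminus G_{k-1}$. Here $k\ge1$, because $G_0\subseteq D^+$. The tight set $D^+\cup G_{k-1}$ misses $i$, so it meets $G_k$ in exactly $G_{k-1}$. By Lemma 4.1(b), $X_{G_k}-X_{G_{k-1}}-X_{D^+}$ is a Markov chain. Also $\hat X_{G_{k-1}}=X_{G_{k-1}}$, since $G_{k-1}$ is disjoint from $C$. Thus

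$$H(\hat X_i\mid\hat X_{<i})=H(\hat X_i\mid\hat X_{<i},X_{D^+}).$$

Summing over the senders gives $|M'|=nH(\hat X_{A_j}\mid X_{D^+})+o(n)$. Together with $X^n_{D^+}$, the messages $M'$ allow $\hat X^n_{A_j}$ to be decoded. By Fano's inequality, $H(M'\mid X^n_{D^+})\ge|M'|-o(n)$, which implies the second claim. ∎

**Lemma D.2.** *Suppose that, with probability tending to one, at most $\eta n$ kept positions have $X_T\notin\{a_T,\bar a_T\}$. Then $c$ recovers $X_T^n$ with probability tending to one, and*

$$H(X_T^n\mid X^n_{V\setminus T},M)\ge\mathbb E\sum_{t\ \rm kept}\psi(\hat X_{V,t})-|T|\,nh_2(2\eta)-O(1),$$

*where $\psi(\hat x)=H(X_T\mid\hat X_V=\hat x)$.*

*Proof.* On the stated event, each user's binary vector differs from that of $c$ in at most $\eta n$ places, so $c$ can decode it.

For the entropy bound, condition on $\hat X_V^n$ and on $X_T$ at all positions that are not kept. This determines $X^n_{V\setminus T}$ and every message except the syndromes. The letters at the kept positions remain independent, with entropies $\psi(\hat X_{V,t})$. The syndromes reduce the entropy by at most their length. ∎

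### 2. Proof of Proposition 5.1

Each leader will raise a flag that favors the word $a$ and yet is exactly independent of the observations lower in the chain.

**The flags.** Put $E_j=D_j\setminus D_{j-1}$. The tight set $A_j\cup D_{j-1}$ lies in $D_j$ and contains $u_j$, so it equals $D_j$. Hence $A_j=A_j'\cup E_j$, and by Lemma 4.1(b),

$$X_{E_j}-X_{A_j'}-X_{D_{j-1}}\quad\text{is a Markov chain.}\tag{D.2}$$

For each $B\subseteq T$ with $\Lambda_{B,A_j'}>0$, let $\pi_B$ be the law of $X_{E_j}$ given $X_{A_j'}=a^B_{A_j'}$. Put $y^*=a_{E_j}$. By (D.1),

$$\mu:=\max_B\pi_B(y^*)=\rho_j^m\,\pi_\emptyset(y^*),\qquad\pi_T(y^*)=\pi_\emptyset(y^*).$$

Each $\pi_B$ is the $m$-fold power of a fixed law. Let $\pi^1,\dots,\pi^d$ be the distinct laws among them. By the law of large numbers, there are disjoint sets $\mathcal Y_1,\dots,\mathcal Y_d$ such that the matrix $(\pi^s(\mathcal Y_t))$ tends to the identity as $m\to\infty$. Consider the system

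$$\sum_t\pi^s(\mathcal Y_t)\,\gamma_t=1-\frac{\pi^s(y^*)}{2\mu},\qquad s=1,\dots,d.$$

Its right sides lie in $[1/2,1]$, so for large $m$ it has a solution with $0\le\gamma_t\le2$. Put $\theta_j=\mu/3$ and

$$b_j(y)=\tfrac16\mathbf 1\{y=y^*\}+\theta_j\sum_t\gamma_t\mathbf 1\{y\in\mathcal Y_t\}\ \in[0,1].$$

Then

$$\sum_y\pi_B(y)b_j(y)=\theta_j\ \text{ for every such }B,\qquad\pi_\emptyset(y^*)\,b_j(y^*)\ge\tfrac12\theta_j\rho_j^{-m}.\tag{D.3}$$

Define binary flags $S_1,\dots,S_l$, conditionally independent given $X_V$. If every user in $A_j'$ matches, let $S_j=1$ with probability $b_j(X_{E_j})$. Otherwise let $S_j=1$ with probability $\theta_j$. This rule depends only on $\hat X_{A_j}$. By (D.2) and (D.3), $\Pr(S_j=1\mid X_{D_{j-1}})=\theta_j$.

Let $D\supseteq C$ be tight, and put $J=\{j:u_j\notin D\}$. For $j\in J$, the tight set $D\cup D_{j-1}$ meets $D_j$ in exactly $D_{j-1}$. Lemma 4.1(b) therefore gives

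$$\Pr(S_j=1\mid X_{D\cup D_{j-1}},S_1,\dots,S_{j-1})=\theta_j .$$

It follows that

$$\text{the flags }S_j,\ j\in J,\text{ and }X_D\text{ are mutually independent.}\tag{D.4}$$

**Selection.** Leader $u_j$ uses (F4) to compute a flag sequence $S_j^n$ from $\hat X^n_{A_j}$. It sends this sequence to $c$ using $nI(S_j\wedge X_V)+o(n)$ bits. A position is kept if every user in $C$ matches and all flags equal one.

**The waste.** A tight set $D\supseteq C$ hears the flag sequences with $j\in J$. Since $X_V^n$ is i.i.d.,

$$H(S_J^n\mid X_D^n)\ge\sum_tI(S_{J,t}\wedge X_{V,t}\mid X_{D,t})\ge nI(S_J\wedge X_V\mid X_D)-o(n).$$

The second inequality uses the convexity of mutual information in the channel and the convergence of the joint type. By (D.4) and conditional independence given $X_V$,

$$I(S_J\wedge X_V\mid X_D)=\sum_{j\in J}I(S_j\wedge X_V).$$

The waste at $D$ is thus $o(n)$. By Lemma D.1, we may take $\lambda=0$.

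**The remaining entropy.** By (5.1), choose $\xi\in(0,1)$ with

$$\max_{\emptyset\ne B\subsetneq T}\Lambda_{B,C}<\xi<\frac{\beta^2}{\rho_1\cdots\rho_l}.$$

Put $\omega=\theta_1\cdots\theta_l\Pr(X_C=a_C)$, so that $\log(1/\omega)=O(m)$. The probabilities below refer to the single-letter law of $(X_V,S_1,\dots,S_l)$, to which the joint type converges.

By (D.1) and (D.4), $\Pr(\text{kept},X_C=a_C^B)=\omega\Lambda_{B,C}^m$. Hence Lemma D.2 applies with $\eta=2^{|T|}\omega\xi^m$, and $h_2(2\eta)=O(m\xi^m\omega)$.

By (D.2) and (D.3), each of the events $\{\text{kept},X_{D_l}=a_{D_l}\}$ and $\{\text{kept},X_{D_l}=\bar a_{D_l}\}$ has probability at least $2^{-l}\omega(\rho_1\cdots\rho_l)^{-m}$. Both give the same value of $\hat X_{D_l}$. The flags are generated from $X_{D_l}$, so the laws of $X_{V\setminus D_l}$ given these events are $\Pr(\cdot\mid a_{D_l})$ and $\Pr(\cdot\mid\bar a_{D_l})$. A minimum of products is at least the product of the minima, so

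$$\sum_y\min\{\Pr(y\mid a_{D_l}),\Pr(y\mid\bar a_{D_l})\}\ge\beta^{2m}.$$

Given $\hat X_V$, being kept is independent of $X_T$. By concavity, a distribution with two atoms of mass at least $u$ has entropy at least $2u$. Therefore

$$\mathbb E\big[\mathbf 1\{\text{kept}\}\,\psi(\hat X_V)\big]\ge2^{1-l}\omega\Big(\frac{\beta^2}{\rho_1\cdots\rho_l}\Big)^m .$$

For large $m$ this exceeds $|T|h_2(2\eta)$. Lemma 5.1 applies with $\sigma>0$ and $\lambda=0$, giving $R_{\rm S}<R_{\rm CO}$. ∎

### 3. Proof of Proposition 5.2

The tight sets containing $C$ now form a chain $C=D_0\subsetneq\dots\subsetneq D_l=V$. Any choice of leaders makes it admissible. Indeed, a tight set containing $u_j$ and $u_k$, with $j<k$, meets $D_j$ without lying in it, and so contains $D_j$. Moreover, $A_j=D_j$ and $\mathcal N(u_j,c)=D_{j-1}$.

Put $\omega=\Pr(X_V=a)$. Choose $\xi\in(0,1)$ with $\Lambda_{B,D}\le\xi$ for every test, and put $\eta=2^{|T|}\omega\xi^m$. Again $h_2(2\eta)=O(m\xi^m\omega)$.

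**Selection.** Let $S$ be the indicator that every user in $V$ matches. Leader $u_l$ knows $S^n$. For $j=l,\dots,1$, leader $u_j$ addresses to $c$ a fresh bin index of $S^n$ at rate

$$H(S\mid\hat X_{D_{j-1}})-H(S\mid\hat X_{D_j}).$$

After this message, user $u_{j-1}$ has received indices of total rate $H(S\mid\hat X_{D_{j-1}})$ and decodes $S^n$ by (F1). Here $u_0=c$. The positions with $S=1$ are kept.

**The remaining entropy.** By (D.1), Lemma D.2 applies. The words $a$ and $\bar a$ each have probability $\omega$ and give the same value of $\hat X_V$. Hence we may take

$$\sigma=2\omega-O(m\xi^m\omega).$$

**The waste.** Let $D=D_j$. The messages heard by $D$ have total rate $H(S\mid\hat X_D)$, and they allow $S^n$ to be decoded from $X_D^n$. The waste at $D$ is therefore at most $nI(S\wedge X_D\mid\hat X_D)+o(n)$.

We have $S=0$ unless $X_D=a_D^B$ for some $B\subseteq T$. For those $B$ of positive probability, put $v_B=\Pr(S=1\mid X_D=a_D^B)$, and let $v=v_\emptyset=v_T$. By (D.1),

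$$\Pr(X_D=a^B_D)\,v_B=\omega\Lambda_{B,V}^m,\qquad\Pr(X_D=a_D^B)\,v=\omega\Lambda_{B,D}^m .$$

The number $v$ is the $m$-th power of a constant in $(0,1]$. For large $m$, either $v\le1/2$ or $v=1$.

If $v\le1/2$, the binary divergence satisfies $d(v_B\|v)\le v_B\log(1/v)+2v$. Using the Bernoulli law with mean $v$ as a reference law,

$$\begin{aligned}I(S\wedge X_D\mid\hat X_D)&\le\sum_B\Pr(X_D=a_D^B)\,d(v_B\|v)\\&\le\omega\sum_{\emptyset\ne B\subsetneq T}\Big(\Lambda_{B,V}^m\log\frac1v+2\Lambda_{B,D}^m\Big)=O(m\xi^m\omega).\end{aligned}$$

If $v=1$, the event that all users in $D$ match while $S=0$ has probability at most $\eta$. Its indicator and $\hat X_D$ determine $S$. Hence $I(S\wedge X_D\mid\hat X_D)\le h_2(\eta)=O(m\xi^m\omega)$.

By Lemma D.1, we may take $\lambda=O(m\xi^m\omega)$. Given any finite $\kappa\ge 0$, a large enough $m$ gives $\sigma-2\lambda>2\kappa\lambda$. The pair provided by Lemma 5.1 then violates (3.3). ∎

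## Appendix E: Proof of Theorem 4.3

If $|V|\le4$, every part satisfies (a), (e) or (f). By Theorem 4.1, it remains to show that a witness implies $R_{\rm S}<R_{\rm CO}$ in the listed cases.

If some singleton has a witness, then (5.1) holds with $l=0$. We may therefore assume that every $Z_i$ is determined by the other observations, and that a set $T\subseteq C$ with $|T|\ge2$ has a witness. This excludes (a).

For each $i\in T$, some pair in the witness has $z_i\ne z_i'$, as noted in Appendix D. The point $z^{\{i\}}$ differs from $z$ only at $i$, so it lies outside the support. Hence

$$\Lambda_{B,V}=0\quad\text{whenever $B$ or $T\setminus B$ is a singleton.}\tag{E.1}$$

**Case (b).** Every $\chi_{B,C}$ is 0 or 1, so $\Lambda_{B,C}=0$ for all $\emptyset\ne B\subsetneq T$. Thus (5.1) holds with $l=0$.

**Case (c).** With $l=0$ we have $\beta=1$, and (5.1) follows from the definition of a witness.

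**Case (d).** Take $l=1$ and $D_1=V$, so that $\beta=1$. Since $|T|\le3$, (E.1) applies to every $\emptyset\ne B\subsetneq T$. Thus $\rho_1=1$ and (5.1) holds.

**Case (e).** Let $\mathcal P^*=\{C,G,G'\}$. Here $T=C$. Write $\Lambda_D$ for the common value of $\Lambda_{B,D}$ over the two singletons $B$.

If $\Lambda_C=0$, take $l=0$. If neither $C\cup G$ nor $C\cup G'$ is tight, case (d) applies. Otherwise assume that $\Lambda_C>0$ and, by symmetry, that $D_1=C\cup G$ is tight. Then

$$\rho_1\Lambda_C=\max\{\Lambda_C,\Lambda_{C\cup G}\}<1.$$

If $G\cup G'$ is tight, then $Z_C-Z_G-Z_{G'}$ is a Markov chain by Lemma 4.1(b). With $l=1$ we get $\beta=1$, and (5.1) holds.

If $G\cup G'$ is not tight, the chain $C\subsetneq D_1\subsetneq V$ is admissible and has $\beta=1$. There are two possibilities.

- If $C\cup G'$ is not tight, then $A_2=V$, and (E.1) gives $\rho_2=1$.
- If $C\cup G'$ is tight, then $A_2=C\cup G'$ and $A_2'=C$. The Markov chain $Z_G-Z_C-Z_{G'}$ gives $\Lambda_{C\cup G}\Lambda_{C\cup G'}=\Lambda_C\Lambda_V=0$. One of $\rho_1,\rho_2$ therefore equals one, and $\rho_1\rho_2\Lambda_C=\max\{\Lambda_C,\Lambda_{C\cup G},\Lambda_{C\cup G'}\}<1$.

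Either way (5.1) holds. Proposition 5.1 now settles cases (b)–(e).

**Case (f).** Choose $c\in C$. The other users in $C$ send $c$ bin indices of total rate $H(Z_C\mid Z_c)$, from which it decodes $Z_C^n$. No tight set hears these messages. Since $C_{\rm S}=I(Z_C\wedge Z_{V\setminus C})$, Lemma 5.1 applies to the whole part $C$ with $\lambda=0$ and

$$\sigma=H(Z_C\mid Z_{V\setminus C})-H(Z_C\mid Z_c)=H(Z_c)-C_{\rm S}=f(\{c\})+r_c .$$

This is positive, because $r_c\ge0$ and $\{c\}$ is not tight. Hence $R_{\rm S}<R_{\rm CO}$. ∎
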